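\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BE}{\varphi_{\mathrm{BE}}}
\newcommand{\sB}{\varphi_{\mathrm{sB}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Optimal Mirror Map for Kullback--Leibler Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

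\begin{abstract}
The Bregman Proximal Gradient Method (BPGM) is usually applied to Kullback--Leibler regression with Burg's entropy or, more recently, a smoothed version of it. We ask which mirror map is best when the background is positive. We show that a shifted Bose--Einstein entropy, with parameters read off the forward model, is optimal in two senses. On each problem, it has the least curvature among mirror maps that apply the same function to every coordinate, up to an explicit factor. In the worst case, it attains the best constant in the $\mathcal O(1/k)$ guarantee among all mirror maps, separable or not, up to a universal factor. For $N$ unknowns, unit total count and signal-to-background ratio $K\geq1$, this constant is of order $\log\binom{N+K}{K}$. When $K\leq N$, a matching lower bound holds for the iterates themselves. For fixed $K$, the dependence on the dimension is therefore $\log N$, whereas it is at least $\sqrt N$ for every smoothing of Burg's entropy. The new method has closed-form steps and converges linearly on all unregularized and $\ell_1$-regularized problems.
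\end{abstract}

\maketitle

\section{Introduction}

Recovering a nonnegative signal from Poisson counts leads to the Kullback--Leibler (KL) regression problem
\begin{equation}\label{eq:P}
\min_{x\in\cC}\ J(x):=F(x)+R(x),\qquad \cC:=\R^N_{\geq0},
\end{equation}
where
\[
F(x):=\sum_{m=1}^M\Big(\langle a_m,x\rangle+b_m-y_m+y_m\log\frac{y_m}{\langle a_m,x\rangle+b_m}\Big).
\]
Here $a_1,\dots,a_M$ are the rows of a nonnegative matrix $A$ with no zero row or column, $b\in\R^M_{>0}$ is the background, and $y\in\R^M_{\geq0}$ has total count $Y:=\sum_my_m>0$. We use $0\log0=0$. The regularizer $R\colon\R^N\to\R$ is convex and bounded below on $\cC$. Then $J(x)\geq c\|x\|_1-c'$ on $\cC$ for some $c,c'>0$, so the solution set $\cS$ is nonempty and compact. The optimal value is denoted by $\bar J$.

\medskip
\paragraph{\textbf{Bregman Proximal Gradient Method (BPGM)}}
Given a mirror map $\varphi$ with Bregman divergence $D_\varphi$, the method reads
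\begin{equation}\label{eq:BPGM}\tag{BPGM}
x^{k+1}=\argmin_{x\in\cC}\ F(x^k)+\langle\nabla F(x^k),x-x^k\rangle+\frac1\tau D_\varphi(x,x^k)+R(x).
\end{equation}
If $L\varphi-F$ is convex and $\tau=1/L$, then $J(x^k)-\bar J\leq LD_\varphi(\bar x,x^0)/k$ for every $\bar x\in\cS$~\cite{BBT,LFN}. The rate is linear when $J-\bar J$ also dominates a multiple of the divergence to $\cS$. Both guarantees depend only on the product $L\varphi$, and both improve when its curvature decreases.

\medskip
\paragraph{\textbf{Mirror maps for KL regression}}
Bauschke, Bolte and Teboulle~\cite{BBT} proved that Burg's entropy $-\sum_n\log x_n$ can be used with $L=Y$. Its divergence to a boundary solution is infinite, and the general guarantee for logarithmic barriers is then of order $N\log k/k$~\cite{DMT}. Chirinos-Rodr\'iguez, Daniele, F\'evotte and Soubies~\cite{CDFS} took advantage of the background to work with
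\[
\sB(x):=-\sum_{n=1}^N\log(x_n+\xi),\qquad \xi>0,
\]
a function that also appears in~\cite{Adly,FH}. Using their Restricted Relative Strong Convexity (RRSC) condition, they obtained linear convergence to boundary solutions. The shift $\xi$ strongly affects the speed, and they select it by a search over 30 values.

These works verify that a chosen mirror map is compatible with $F$. We study the converse question: \emph{how little curvature can a mirror map have if it is to majorize the KL divergence, and which mirror map reaches this limit?}

\medskip
\paragraph{\textbf{Contributions and outline}}
Section~\ref{sec:BE} introduces a Bose--Einstein entropy with two shifts, both determined by $(A,b)$, and gives its convergence rates. Section~\ref{sec:opt} contains the main results. In Section~\ref{sec:sep} we bound from below the curvature of every separable mirror map on any given problem. We also show that $\sB$ can be slower than the new map by a factor of order $\sqrt N$, even after both $\xi$ and $\tau$ are tuned. In Section~\ref{sec:all} we drop separability and determine the best worst-case guarantee up to a universal factor. Table~\ref{tab} summarizes these bounds.

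\medskip
\paragraph{\textbf{Notation and definitions}}
For $T\subseteq\{1,\dots,N\}$, we write $\one_T$ for its indicator vector and $x(T):=\sum_{n\in T}x_n$. A \emph{mirror map} is a Legendre function $\varphi$~\cite[Section 26]{Rock} with $\cC\subseteq\overline{\dom\varphi}$. We set $\Omega_\varphi:=\cC\cap\inte(\dom\varphi)$, which contains $\R^N_{>0}$, and
\[
D_\varphi(z,x):=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle,\qquad
D_\varphi(\cS,x):=\inf_{z\in\cS}D_\varphi(z,x).
\]
We call $F$ \emph{$L$-smooth relative to $\varphi$} if $L\varphi-F$ is convex on $\Omega_\varphi$. In that case \eqref{eq:BPGM} with $\tau=1/L$ and $x^0\in\Omega_\varphi$ is well defined. Indeed, each subproblem majorizes $J$ and is thus coercive, and by the Legendre property its minimizer is unique and lies in $\Omega_\varphi$. For every $z\in\cC\cap\dom\varphi$, the iterates satisfy
\begin{align}
J(x^{k+1})-J(z)&\leq L\big(D_\varphi(z,x^k)-D_\varphi(z,x^{k+1})\big),\label{eq:step}\\
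J(x^k)-J(z)&\leq LD_\varphi(z,x^0)/k.\label{eq:sub}
\end{align}
See~\cite[Lemma 5 and Theorem 1]{BBT}, whose proofs use relative smoothness only between iterates.

The \emph{growth constant} $\gamma(\varphi)$ is the largest $\gamma\geq0$ such that $J(x)-\bar J\geq\gamma D_\varphi(\cS,x)$ on $\Omega_\varphi$, with $0\cdot\infty=0$. If it is positive, taking the infimum over $z\in\cS$ in \eqref{eq:step} gives
$J(x^{k+1})-\bar J+LD_\varphi(\cS,x^{k+1})\leq LD_\varphi(\cS,x^k)$, and hence
\begin{equation}\label{eq:lin}
J(x^{k+1})-\bar J\leq LD_\varphi(\cS,x^k)\leq L\Big(1+\frac{\gamma(\varphi)}L\Big)^{-k}D_\varphi(\cS,x^0).
\end{equation}

\section{The shifted Bose--Einstein entropy}\label{sec:BE}

Let $\beta>0$ and $W\geq1$ be such that the normalized rows $\hat a_m:=\beta a_m/b_m$ satisfy
\begin{equation}\label{eq:par}
\hat a_m\in[0,1]^N\quad\text{and}\quad\|\hat a_m\|_2^2\leq W\qquad\text{for all }m.
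\end{equation}
The default values are $\beta=\min\{b_m/a_{mn}:a_{mn}>0\}$ and $W=\max_m\|\hat a_m\|_2^2\in[1,N]$. Thus $\beta$ is the intensity at which a single coordinate can match the background, and $W$ measures how many coordinates one measurement mixes. With this notation,
\begin{equation}\label{eq:hess}
\langle\nabla^2F(x)d,d\rangle=\sum_{m=1}^My_m\frac{\langle\hat a_m,d\rangle^2}{(\langle\hat a_m,x\rangle+\beta)^2}.
\end{equation}

\begin{definition}[Shifted Bose--Einstein entropy]
Let $\xi_\pm:=\beta(1\pm\sqrt{1-1/W})$ and
\[
\psi(t):=(t+\xi_-)(t+\xi_+)=t^2+2\beta t+\beta^2/W.
\]
We define $\BE(x):=\sum_n\phi(x_n)$, where
\[
\phi(t):=\frac{(t+\xi_-)\log(t+\xi_-)-(t+\xi_+)\log(t+\xi_+)}{\xi_+-\xi_-},\qquad t\geq-\xi_-.
\]
When $W=1$, we set $\phi(t):=-\log(t+\beta)$ for $t>-\beta$. Elsewhere $\phi=+\infty$.
\end{definition}

In both cases $\phi''=1/\psi$, and $\BE$ is a mirror map with $\Omega_{\BE}=\cC$. Its curvature is comparable to that of the squared norm for $t\leq\beta/W$, of Shannon's entropy for $\beta/W\leq t\leq\beta$, and of Burg's entropy for $t\geq\beta$. A single shift cannot produce the middle regime.

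\begin{lemma}[Relative smoothness]\label{lem:smooth}
Under \eqref{eq:par}, $F$ is $L$-smooth relative to $\BE$ with
\begin{equation}\label{eq:L}
L:=\max_n\sum_{m:\,a_{mn}>0}y_m\ \leq\ Y.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in\cC$ and $a=\hat a_m$. By \eqref{eq:par},
\[
\sum_na_n^2\psi(x_n)=\sum_na_n^2x_n^2+2\beta\sum_na_n^2x_n+\frac{\beta^2\|a\|_2^2}{W}\leq(\langle a,x\rangle+\beta)^2 .
\]
The Cauchy--Schwarz inequality then gives
\[
\langle a,d\rangle^2\leq(\langle a,x\rangle+\beta)^2\sum_{n:\,a_n>0}\frac{d_n^2}{\psi(x_n)}.
\]
Substituting in \eqref{eq:hess} yields $\nabla^2F(x)\preceq L\nabla^2\BE(x)$.
\end{proof}

From now on, $L$ denotes the constant \eqref{eq:L}. Given a bound $r>0$ on the $\ell_1$-norm of a solution, we set
\begin{equation}\label{eq:Lambda}
K:=\frac r{2\beta},\qquad \Lambda(N,K):=K\log\Big(1+\frac NK\Big)+N\log\Big(1+\frac KN\Big).
\end{equation}
We call $K$ the \emph{signal-to-background ratio}. The quantity $\Lambda(N,K)$ is the main term in Stirling's approximation of $\log\binom{N+K}{K}$.

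\begin{theorem}[Convergence of BPGM]\label{thm:upper}
Consider \eqref{eq:BPGM} with $\varphi=\BE$ and $\tau=1/L$.
\begin{enumerate}
\item[(i)] If some $\bar x\in\cS$ has $\|\bar x\|_1\leq r$ and $x^0=(r/N)\one$, then
\[
J(x^k)-\bar J\leq\frac{L\,\Lambda(N,K)}k\qquad\text{for all }k\geq1.
\]
\item[(ii)] If $R$ is a maximum of finitely many affine functions, then $\gamma(\BE)>0$. Hence the linear rate \eqref{eq:lin} holds from every $x^0\in\cC$, whatever the rank of $A$ and the position of $\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $z,u\geq0$ we have $D_\phi(z,u)=\int_u^z(z-t)\,\mathrm dt/\psi(t)$, and $\psi(t)\geq t(t+2\beta)$. Therefore
\begin{equation}\label{eq:1d}
\begin{aligned}
D_\phi(z,u)&\leq z\int_u^\infty\frac{\mathrm dt}{t(t+2\beta)}=\frac z{2\beta}\log\Big(1+\frac{2\beta}u\Big)&&\text{if }z\geq u>0,\\
D_\phi(z,u)&\leq\int_0^u\frac{\mathrm dt}{t+2\beta}=\log\Big(1+\frac u{2\beta}\Big)&&\text{if }z\leq u.
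\end{aligned}
\end{equation}
Taking $u=r/N$ and summing over the coordinates gives
\begin{equation}\label{eq:radius}
D_{\BE}\big(z,(r/N)\one\big)\leq\Lambda(N,K)\qquad\text{for all }z\in\cC\text{ with }\|z\|_1\leq r.
\end{equation}
Together with \eqref{eq:sub}, this proves (i).

For (ii), fix $\bar x\in\cS$ and let $\ell(x):=\langle\nabla F(\bar x),x-\bar x\rangle+R(x)-R(\bar x)$. This is a maximum of finitely many affine functions, and it is nonnegative on $\cC$ by optimality. Moreover, $J(x)-\bar J=D_F(x,\bar x)+\ell(x)$. Let $A_+$ consist of the rows with $y_m>0$. By \eqref{eq:hess}, on each bounded subset of $\cC$ the term $D_F(x,\bar x)$ lies between two positive multiples of $\|A_+(x-\bar x)\|_2^2$. Consequently,
\[
\cS=\{x\in\cC:\ A_+x=A_+\bar x,\ \ell(x)\leq0\}.
\]
Hoffman's theorem~\cite{Hoff} bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Thus
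\[
\dist(x,\cS)\leq c_1\big(\|A_+(x-\bar x)\|_2+\ell(x)\big)\qquad\text{on }\cC.
\]
Also, $D_{\BE}(\cS,x)\leq W\dist(x,\cS)^2/(2\beta^2)$, because $\phi''\leq W/\beta^2$ on $\R_{\geq0}$. So the ratio $D_{\BE}(\cS,x)/(J(x)-\bar J)$ is bounded on bounded subsets of $\cC\setminus\cS$. The second line of \eqref{eq:1d} and the bound on $\phi''$ give $D_{\BE}(\bar x,x)\leq c_2+\|x\|_1/(2\beta)$. Since $J$ grows at least linearly, the ratio is also bounded for large $x$.
\end{proof}

\begin{remark}
(a) For $R=\lambda\|\cdot\|_1$ with $\lambda\geq0$, and $W>1$, the iteration is
\[
x_n^{k+1}=\max\Big\{\frac{\xi_+\rho_n-\xi_-}{1-\rho_n},0\Big\},\qquad
\rho_n:=\frac{x^k_n+\xi_-}{x^k_n+\xi_+}\,e^{-\tau(\xi_+-\xi_-)(\partial_nF(x^k)+\lambda)}.
\]
Since the subproblem has a minimizer for $\tau=1/L$, we have $\rho_n<1$.

(b) The proof of (ii) is the classical error bound argument~\cite{LT,NNG}. We include it to show that $\BE$ retains the linear convergence that motivates $\sB$ in~\cite{CDFS}.
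\end{remark}

\section{Optimality for Kullback--Leibler regression}\label{sec:opt}

\subsection{Separable mirror maps}\label{sec:sep}
We first fix a problem $(A,b,y)$ and allow the competing mirror map to depend on all of its data. Set
\[
w:=\min_m\|\hat a_m\|_1,\qquad \chi:=\frac{NL}{wY}\max\Big\{2,\frac Ww\Big\}.
\]
The following examples use the default $\beta,W$ and a constant background. A periodic box blur of any width with constant counts has $\chi=2$. If $A$ has independent entries uniform on $[0,1]$ and $M\leq N$, then $L=Y$, while $w/N\to1/2$ and $W/N\to1/3$ in probability as $N\to\infty$. In that case $\chi\to4$, whatever $y$ is.

\begin{theorem}[Least separable curvature]\label{thm:sep}
Let $\Phi(x)=\sum_n\Phi_n(x_n)$, with each $\Phi_n$ of class $C^2$ on $(0,\infty)$. If $\Phi-F$ is convex on $\R^N_{>0}$, then for every $t>0$,
\[
\frac1N\sum_{n=1}^N\Phi_n''(t)\ \geq\ \frac{wY/N}{t^2+4\beta t+\beta^2/w}\ \geq\ \frac L\chi\,\phi''(t).
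\]
\end{theorem}

\begin{proof}
Given a set $T$ of coordinates, compare the Hessians of $\Phi$ and $F$ in the direction $\one_T$ at the point $t\one_T+s\one_{T^c}$, and let $s\downarrow0$. By \eqref{eq:hess},
\begin{equation}\label{eq:T}
\sum_{n\in T}\Phi_n''(t)\geq\sum_my_m\frac{Z_m^2}{(tZ_m+\beta)^2},\qquad Z_m:=\hat a_m(T).
\end{equation}
Let $\mu:=\min\{w,\beta/t\}$, and put each coordinate in $T$ independently with probability $\mu/w$. Then $\mu_m:=\E Z_m\geq\mu$. Since $\hat a_m\in[0,1]^N$, we also have $\E Z_m^2\leq\mu_m^2+\mu_m$. The Cauchy--Schwarz inequality gives
\[
\E\frac{Z_m^2}{(tZ_m+\beta)^2}\geq\frac{\mu_m^2}{t^2(\mu_m^2+\mu_m)+2\beta t\mu_m+\beta^2}
\geq\frac{\mu}{t^2(\mu+1)+2\beta t+\beta^2/\mu},
\]
where the last step uses that the middle expression increases with $\mu_m$. Our choice of $\mu$ ensures $t^2\mu\leq\beta t$ and $\beta^2/\mu\leq\beta t+\beta^2/w$. Taking expectations in \eqref{eq:T} now proves the first inequality. The second follows from $t^2+4\beta t+\beta^2/w\leq\max\{2,W/w\}\,\psi(t)$.
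\end{proof}

The next corollary covers the squared norm and the entropies of Shannon and Burg, with any shift and with their best smoothness constants for the given problem.

\begin{corollary}[Comparison on a given problem]\label{cor:sep}
Let $\varphi(x)=\sum_n\tilde\phi(x_n)$ be a mirror map with $\tilde\phi$ of class $C^2$ on $(0,\infty)$, and let $F$ be $\tilde L$-smooth relative to $\varphi$. Then
\[
LD_{\BE}(z,x)\leq\chi\,\tilde LD_\varphi(z,x)\quad(z\in\cC,\ x\in\Omega_\varphi),
\qquad\frac{\gamma(\BE)}L\geq\frac1\chi\,\frac{\gamma(\varphi)}{\tilde L}.
\]
If $\varphi=\sB$ for some $\xi\geq0$, then at $t_*:=\beta/\sqrt W$ we moreover have
\[
\tilde L\tilde\phi''(t_*)\geq\frac{\sqrt W}{2\chi}\,L\phi''(t_*).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sep} gives $L\phi''\leq\chi\tilde L\tilde\phi''$ on $(0,\infty)$. Integrating twice proves the first claim. It implies the growth inequality for $\BE$ on $\R^N_{>0}$ with constant $L\gamma(\varphi)/(\chi\tilde L)$, and this extends to $\cC$ by continuity.

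For $\sB$, letting $t\to\infty$ and $t\to0$ in $(t+\xi)^2/\tilde L\leq\chi\psi(t)/L$ gives $1/\tilde L\leq\chi/L$ and $\xi^2/\tilde L\leq\chi t_*^2/L$. Hence $(t_*+\xi)^2/\tilde L\leq4\chi t_*^2/L$. The last claim follows from $\psi(t_*)\geq2\sqrt W\,t_*^2$.
\end{proof}

The right-hand side of the RRSC inequality of~\cite{CDFS} is a multiple of a symmetrized divergence. The same comparison therefore holds for the ratio of the RRSC constant to the smoothness constant.

The factor $\sqrt W$ can affect the actual speed of the method, even if the step-size is allowed to exceed $1/\tilde L$. When $R=0$ and $\bar x>0$ is a solution, the Jacobian of the iteration at $\bar x$ is $I-\tau\nabla^2\varphi(\bar x)^{-1}\nabla^2F(\bar x)$. We call its spectral radius the \emph{local rate}.

\begin{proposition}[Tuning cannot replace the second shift]\label{prop:ex}
For each integer $W\geq4$, there is an unregularized problem with $N=W+2$ and a unique, positive solution such that:
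\begin{itemize}
\item with $\BE$, its default parameters and $\tau=1/L$, the local rate is at most $1-\frac25W^{-2}$;
\item with $\sB$, any $\xi\geq0$ and any $\tau>0$, the local rate is at least $1-8W^{-5/2}$.
\end{itemize}
\end{proposition}

The problem is constructed in Appendix~\ref{app:ex}.

\subsection{Arbitrary mirror maps}\label{sec:all}
Without separability, $F$ itself could serve as a majorant on a single problem. We therefore ask for one mirror map that serves a class of problems, as Burg's entropy does. Fix $N\geq2$ and $\beta,r>0$. Let $\cP_\beta$ be the class of problems \eqref{eq:P} with $\beta a_{mn}\leq b_m$ for all $m,n$, and let $\Delta:=\{x\in\cC:\|x\|_1=r\}$.

\begin{definition}[Admissible mirror map]
A mirror map $\varphi$ is \emph{admissible} if $F$ is $Y$-smooth relative to $\varphi$ for every problem in $\cP_\beta$. Equivalently,
\begin{equation}\label{eq:adm}
\varphi+\log(\beta+\langle a,\cdot\rangle)\quad\text{is convex on $\Omega_\varphi$ for every }a\in[0,1]^N.
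\end{equation}
\end{definition}

A smoothness constant $cY$ reduces to this case on replacing $\varphi$ by $c\varphi$. Burg's entropy is admissible, and so is $\BE$ with $W=N$. The following lemma shows that \eqref{eq:adm} forces large divergences. It involves the function
\[
h(\kappa):=\frac12\log\frac{(1+\kappa)^2}{1+2\kappa},\qquad h'(\kappa)=\frac{\kappa}{(1+\kappa)(1+2\kappa)}\geq0\quad(\kappa\geq0).
\]

\begin{lemma}\label{lem:split}
Let $\varphi$ be admissible, $p\in\Omega_\varphi$ and $\theta\in(0,1)$. Let $I_1,\dots,I_G$ be disjoint sets of $2^l$ coordinates each, with $l\geq1$. Then some $z\in\Delta$ with exactly $G$ nonzero entries satisfies
\[
D_\varphi\big((1-\theta)p+\theta z,\,p\big)\geq l\sum_{g=1}^Gh(\kappa_g),\qquad
\kappa_g:=\frac{\theta r}{2G\big(\beta+(1-\theta)p(I_g)\big)}.
\]
\end{lemma}

\begin{proof}
For $z\in\Delta$, the point $(1-\theta)p+\theta z$ lies in $\Omega_\varphi$. Let $\Psi(z)\geq0$ be its divergence to $p$. Start from the vector $z$ that spreads a mass $r/G$ uniformly over each $I_g$.

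Suppose that the mass in $I_g$ is currently uniform on $2^i$ coordinates, with $i\geq1$. Split them into two halves $T$ and $T'$. Let $z^+$ and $z^-$ be obtained by spreading this mass uniformly over $T$ and over $T'$, respectively. Then $z=(z^++z^-)/2$. At $z^-$, $z$ and $z^+$, the affine function
\[
z'\mapsto\beta+\langle\one_T,(1-\theta)p+\theta z'\rangle
\]
takes the values $c$, $c+s$ and $c+2s$, where $c:=\beta+(1-\theta)p(T)$ and $s:=\theta r/(2G)$. Applying \eqref{eq:adm} with $a=\one_T$ gives
\[
\frac{\Psi(z^+)+\Psi(z^-)}2\geq\Psi(z)+\frac12\log\frac{(c+s)^2}{c(c+2s)}=\Psi(z)+h(s/c)\geq\Psi(z)+h(\kappa_g).
\]
Replace $z$ by whichever of $z^\pm$ has the larger value of $\Psi$. Repeating this $l$ times in each set $I_g$ proves the claim.
\end{proof}

The next result turns a large divergence into a problem on which the iterates are slow. Its proof is in Appendix~\ref{app:hard}.

\begin{proposition}[Hard problems]\label{prop:hard}
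Let $\varphi$ be admissible and $\Gamma>0$. Assume that for every positive $p\in\Delta$ there is $z\in\Delta$, with at least one zero entry, such that $D_\varphi\big(\frac{p+z}2,p\big)\geq\Gamma$. Let $x^0\in\Omega_\varphi$. Then, for every sufficiently large $k$, there is a problem in $\cP_\beta$ with $R=0$, $Y=1$ and a unique solution $\bar x\in\Delta$, on which \eqref{eq:BPGM} with $\tau=1$ satisfies
\[
J(x^k)-\bar J\geq\frac\Gamma{2k}.
\]
\end{proposition}

\begin{theorem}[Lower bound for all mirror maps]\label{thm:main}
Let $N\geq2$ and $K=r/(2\beta)\geq1$. For every admissible $\varphi$ and every $x^0\in\Omega_\varphi$:
\begin{enumerate}
\item[(i)] $\sup_{z\in\Delta}D_\varphi(z,x^0)\geq\Lambda(N,K)/100$.
\item[(ii)] For every sufficiently large $k$, there is a problem in $\cP_\beta$ with $R=0$, $Y=1$ and a unique solution $\bar x\in\Delta$, on which \eqref{eq:BPGM} with $\tau=1$ satisfies
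\[
J(x^k)-\bar J\geq\frac{\Lambda(N,\min\{K,N\})}{5000\,k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_-:=\min\{K,N\}$ and $K_+:=\max\{K,N\}$. Choose
\[
G:=\min\{\lfloor K\rfloor,\lfloor N/2\rfloor\}\in[K_-/3,K_-],\qquad l:=\lfloor\log_2(N/G)\rfloor\geq1,
\]
and any $G$ disjoint sets of $2^l$ coordinates. We use three elementary bounds:
\begin{equation}\label{eq:elem}
\begin{gathered}
l\geq\frac{\log(1+N/G)}{\log5},\qquad h(\kappa)\geq\frac{\log(1+\kappa)}5\quad(\kappa\geq1),\\
\Lambda(N,K)\leq\frac52K_-\log\Big(1+\frac{K_+}{K_-}\Big).
\end{gathered}
\end{equation}
The first follows from $1+N/G\leq1+2^{l+1}\leq5^l$. The second holds at $\kappa=1$, and $h'(\kappa)\geq1/(3(1+\kappa))$ for $\kappa\geq1$. The third follows from $K_+\log(1+K_-/K_+)\leq K_-$ and $1+1/\log2\leq5/2$.

To prove (i), apply Lemma~\ref{lem:split} with $p=x^0$. By convexity, $D_\varphi(z,p)\geq D_\varphi((1-\theta)p+\theta z,p)$. Letting $\theta\uparrow1$, so that $\kappa_g\to K/G\geq1$, we obtain
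\begin{align*}
\sup_{z\in\Delta}D_\varphi(z,x^0)&\geq lG\,h(K/G)\geq\frac{G\log(1+N/G)\log(1+K/G)}{5\log5}\\
&\geq\frac{\log2}{15\log5}\,K_-\log\Big(1+\frac{K_+}{K_-}\Big)\geq\frac{\Lambda(N,K)}{100}.
\end{align*}

To prove (ii), take a positive $p\in\Delta$ and $\theta=1/2$. At least $G/2$ of the sets satisfy $p(I_g)\leq2r/G$. Since $\beta\leq r/(2G)$, each of them has $\kappa_g\geq1/6$, and $h(1/6)=\frac12\log\frac{49}{48}>\frac1{100}$. Lemma~\ref{lem:split} thus provides $z\in\Delta$, with $G<N$ nonzero entries, such that
\[
D_\varphi\Big(\frac{p+z}2,p\Big)\geq\frac{lG}{200}\geq\frac{K_-\log(1+N/K_-)}{600\log5}\geq\frac{\Lambda(N,K_-)}{2500}.
\]
The last step is the third bound of \eqref{eq:elem} with $K_-$ in place of $K$. Proposition~\ref{prop:hard} completes the proof.
\end{proof}

By \eqref{eq:radius} and (i), $\BE$ minimizes the worst-case constant in \eqref{eq:sub} up to a universal factor, for all $K\geq1$. By Theorem~\ref{thm:upper} and (ii), it does the same for the actual worst-case error at large $k$ when $1\leq K\leq N$. Smoothing Burg's entropy does not reach this order.

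\begin{corollary}[Smoothed Burg's entropy]\label{cor:sB}
Let $N\geq2$ and $K\geq1$, and suppose that $\varphi=c\,\sB$ is admissible for some $c>0$ and $\xi\geq0$. Then Theorem~\ref{thm:main}(ii) holds with the lower bound $\min\{N,K\sqrt N\}/(256k)$. For $\xi=0$, it holds with $N/(256k)$.
\end{corollary}

\begin{proof}
Test \eqref{eq:adm} with $a=e_1$ in the direction $e_1$ as $x_1\to\infty$, and with $a=\one$ in the direction $\one$ as $x\to0$. This gives $c\geq\max\{1,N\xi^2/\beta^2\}$, and in particular $c\geq\sqrt N\xi/\beta$.

Given a positive $p\in\Delta$, choose $n$ with $p_n\leq r/N$ and let $z:=re_n$. Keeping only the $n$th term of the divergence, we get
\[
D_\varphi\Big(\frac{p+z}2,p\Big)\geq c\big(v-\log(1+v)\big)\geq\frac c4\min\{v,v^2\},
\]
where
\[
v:=\frac{r-p_n}{2(p_n+\xi)}\geq\frac r{8\max\{r/N,\xi\}}.
\]
If $\xi\leq r/N$, then $v\geq N/8\geq1/4$, and the divergence is at least $N/128$. Otherwise $cv\geq K\sqrt N/4$ and $cv^2\geq NK^2/16$, so it is at least $K\sqrt N/64$. Now apply Proposition~\ref{prop:hard}.
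\end{proof}

\begin{table}[ht]
\centering
\caption{Worst-case value of $k(J(x^k)-\bar J)$ for large $k$, up to universal factors. The problems are those of $\cP_\beta$ with $Y=1$ and a solution of $\ell_1$-norm at most $r$, where $1\leq K\leq N$. Each mirror map is scaled to be admissible and $\tau=1$. The lower bounds hold for every initial point.}\label{tab}
\begin{tabular}{lll}
\toprule
Mirror map & Bound & Result\\
\midrule
Burg & $\gtrsim N$ & Corollary~\ref{cor:sB}\\
Smoothed Burg, any $\xi$ & $\gtrsim\min\{N,K\sqrt N\}$ & Corollary~\ref{cor:sB}\\
Any admissible map & $\gtrsim K\log(1+N/K)$ & Theorem~\ref{thm:main}\\
Shifted Bose--Einstein & $\lesssim K\log(1+N/K)$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
(a) Since $4\beta\langle a,x\rangle\leq(\langle a,x\rangle+\beta)^2$, the proof of Lemma~\ref{lem:smooth} shows that $\frac1{4\beta}\sum_nx_n\log x_n$ is admissible too. Its constant in \eqref{eq:sub} is of order $K\log N$, which is optimal for fixed $K$ but not for $K\geq N$. Unlike $\BE$, it exceeds the curvature bound of Theorem~\ref{thm:sep} by unbounded factors as $t\to0$ and $t\to\infty$.

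(b) For $K>N$, Theorem~\ref{thm:main}(ii) gives only the order $N/k$. We do not know whether the additional factor $\log(1+K/N)$ in (i) also appears in the actual error.
\end{remark}

\paragraph{\textbf{Relation to existing results}}
The closest work is~\cite{CDFS}, which suggested our question. Lemma~\ref{lem:smooth} refines the Cauchy--Schwarz argument used there for $\sB$. The idea of distributing the background among the coordinates goes back to Fessler and Hero~\cite{FH}. Adly et al.~\cite{Adly} construct a family of separable majorants of the Poisson likelihood, which may change with the iterate, and introduce an order to compare their tightness. The Bose--Einstein entropy is classical, and Kikuchi and Soffer~\cite{KS} used it in image restoration as a link between the entropies of Shannon and Burg. To our knowledge, neither its optimality as a mirror map nor a lower bound over all mirror maps for KL regression has been established before.

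The lower bounds of~\cite{AO,DTAB} concern general relatively smooth objectives and limit the dependence on $k$. Theorem~\ref{thm:main} instead uses only KL objectives, ranges over the mirror map, and limits the dependence on $N$ and $K$. Optimal mirror maps for classes defined by a norm were studied in~\cite{AGJ,SST}. The splitting in Lemma~\ref{lem:split} follows the martingale approach of~\cite{Pisier,SST}, with \eqref{eq:adm} in place of uniform convexity.

Theorem~\ref{thm:main} concerns a fixed mirror map and the step-size certified by relative smoothness. It does not cover line searches, variable majorants~\cite{Adly}, or the Richardson--Lucy algorithm and its extensions~\cite{MBM}.

\section{Conclusions}

A positive background allows a flatter mirror map than any smoothing of Burg's entropy as soon as the measurements mix many coordinates. The shifted Bose--Einstein entropy captures this gain without a tuning parameter and keeps linear convergence. Its worst-case guarantee cannot be improved by more than a universal factor, even with a nonseparable mirror map. We have not optimized the constants or run numerical experiments. The behavior under line searches and the logarithmic gap in the actual error for $K>N$ remain open.

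\appendix
\section{Proofs of Section~\ref{sec:opt}}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
Let $\bar x:=(1/W,\dots,1/W,1,W^{-1/2})\in\R^{W+2}$. To a set $T$ and a number $\sigma>0$ we associate the measurement
\[
b_m:=\sigma(\bar x(T)+1),\qquad a_m:=b_m\one_T,\qquad y_m:=\sigma(\bar x(T)+1)^2 .
\]
It satisfies $y_m=\langle a_m,\bar x\rangle+b_m$ and contributes $\sigma\one_T\one_T^\top$ to $\nabla^2F(\bar x)$. We use the following pairs $(T,\sigma)$:
\[
(\{1,\dots,W\},1),\quad(\{n\},1/W)\ \text{for }n\leq W,\quad(\{W+1\},1),\quad(\{W+2\},W^{-3/2}).
\]
Then $F(\bar x)=0$ and $A$ has full column rank, so $\bar x$ is the unique solution. The default parameters are $\beta=1$ and $W$, and $L=4+(1+1/W)^2/W\leq5$. The Hessian $\nabla^2F(\bar x)$ is block diagonal, with blocks $\one\one^\top+I/W$, $1$ and $W^{-3/2}$.

The eigenvalues of $\nabla^2\BE(\bar x)^{-1}\nabla^2F(\bar x)$ are therefore
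\[
(W+1/W)\,\psi(1/W),\qquad\psi(1/W)/W,\qquad\psi(1),\qquad W^{-3/2}\psi(W^{-1/2}).
\]
They are at least $2W^{-2}$ because $\psi(t)\geq2t$, and at most $L$ by Lemma~\ref{lem:smooth}. This proves the first claim.

For $\sB$, the same list holds with $(t+\xi)^2$ in place of $\psi(t)$. We may assume that the local rate is less than one. The first and third eigenvalues then force $\tau\xi^2W\leq2$ and $\tau\leq2$. The fourth gives the Jacobian an eigenvalue
\[
1-\tau(W^{-1/2}+\xi)^2W^{-3/2}\geq1-8W^{-5/2},
\]
which proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
The objective will have three terms of decreasing size. The first brings the iterates close to a known point $p\in\Delta$. The second confines them to a neighborhood of a line through $p$. The third tilts this line slightly.

\medskip
\noindent\emph{Step 1: choice of $p$.}
Let $F_1$ be the KL divergence of the single measurement $a=\one/(r+\beta)$, $b=\beta/(r+\beta)$, $y=1$. It is nonnegative on $\cC$ and vanishes exactly on $\Delta$. Let $(v^i)$ be the iterates of \eqref{eq:BPGM} for $F_1$, with $\tau=1$ and $v^0=x^0$, and set $u:=(r/N)\one$. By \eqref{eq:step} and \eqref{eq:sub}, the sequence $D_\varphi(u,v^i)$ is bounded and $F_1(v^i)\to0$. In particular, $(v^i)$ has a cluster point $\bar p\in\Delta$.

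For small $s>0$ and every unit vector $e$, the gradient inequality at $v^i$ gives
\[
D_\varphi(u,v^i)\geq\varphi(u)-\varphi(u+se)+s\langle\nabla\varphi(v^i),e\rangle.
\]
Hence $(\nabla\varphi(v^i))$ is bounded. By essential smoothness, $\bar p\in\inte(\dom\varphi)$.

Choose a closed ball $B\subset\inte(\dom\varphi)$ centered at $\bar p$ such that
\begin{equation}\label{eq:osc}
\|\nabla\varphi(x)-\nabla\varphi(x')\|_2\leq\Gamma/(8r)\qquad\text{for all }x,x'\in B.
\end{equation}
Let $B'$ be the concentric ball of half the radius. By strict convexity, the minimum of $D_\varphi$ on $B'\times\partial B$ is positive; call it $2\nu$. Since $D_\varphi(p,\cdot)$ is nondecreasing along rays from $p$,
\begin{equation}\label{eq:trap}
p\in B',\quad x\in\Omega_\varphi,\quad D_\varphi(p,x)<2\nu\quad\Longrightarrow\quad x\in B.
\end{equation}
By continuity of $D_\varphi$ at $(\bar p,\bar p)$, we can fix a positive $p\in\Delta\cap B'$ and an index $k_0$ with $D_\varphi(p,v^{k_0})<\nu$.

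\medskip
\noindent\emph{Step 2: the problem.}
Let $z$ be given by the hypothesis for this $p$. Set $d:=z-p$ and choose $j$ with $z_j=0$. Since $\one\in d^\perp$, the set $d^\perp\cap(0,1)^N$ is nonempty and open in $d^\perp$. It therefore contains a basis $a_1,\dots,a_{N-1}$ of $d^\perp$. Take $b_m=\beta$ and $y_m=\langle a_m,p\rangle+\beta$, and then divide all the $a_m,b_m,y_m$ by $\sum_my_m$. The resulting KL divergence $F_2$ has total count one. It is nonnegative and coercive on $\cC$, and it vanishes exactly on $\cC\cap(p+\R d)$.

For $\varepsilon\in(0,1)$ and $\delta>0$, let
\[
J(x)=F(x):=(1-\varepsilon)F_1(x)+\varepsilon F_2(x)+\delta\,\frac{x_j+\beta}{p_j}.
\]
The last term is a measurement with zero count, so this problem belongs to $\cP_\beta$ and has $Y=1$. Its unique solution is $z$. For all $x\in\cC$,
\begin{equation}\label{eq:gap}
J(x)-\bar J\geq\varepsilon F_2(x)+\delta\frac{x_j}{p_j},\qquad J(p)-\bar J=\delta,\qquad\langle\nabla F(x),d\rangle=-\delta.
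\end{equation}

Let $(x^i)$ be the corresponding iterates. Each step evaluates the subdifferential of the conjugate $(\varphi+\iota_\cC)^*$ at $\nabla\varphi(x^i)-\nabla F(x^i)$, where $\iota_\cC$ is the convex indicator function of $\cC$. The subproblem is coercive and has a unique minimizer. So this point is interior to the domain of the conjugate, and the subdifferential is a singleton there, hence continuous there. By induction, $x^{k_0}\to v^{k_0}$ as $(\varepsilon,\delta)\to0$. We fix $\varepsilon>0$ so that $D_\varphi(p,x^{k_0})<\nu$ for all sufficiently small $\delta$.

\medskip
\noindent\emph{Step 3: confinement.}
Given $k$, set $\delta:=\Gamma/k$ and $k_1:=\lceil\sqrt k\rceil$. For large $k$, \eqref{eq:step} and \eqref{eq:gap} give $D_\varphi(p,x^{k_1})\leq\nu+k_1\delta<2\nu$. Thus $x^{k_1}\in B$ by \eqref{eq:trap}. Moreover, \eqref{eq:sub} and \eqref{eq:gap} give
\[
\sup_{i\geq k_1}\varepsilon F_2(x^i)\leq\delta+\frac{D_\varphi(p,x^0)}{k_1}\longrightarrow0\qquad(k\to\infty).
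\]
Write $x^i=p+t_id+e^i$, with $t_i:=1-x^i_j/p_j$. The remainder $e^i$ is an affine function of $x^i$ that vanishes on the zero set of $F_2$. Since $F_2$ is continuous and coercive,
\begin{equation}\label{eq:tube}
\sup_{i\geq k_1}\|e^i\|_2\longrightarrow0\qquad(k\to\infty).
\end{equation}

\medskip
\noindent\emph{Step 4: slow progress along the line.}
Define $V(x):=\langle\nabla\varphi(x)-\nabla\varphi(p),d\rangle$ on $\inte(\dom\varphi)$. This function is continuous and nondecreasing in the direction $d$. It satisfies $V(p)=0$ and, by convexity,
\[
V(p+d/2)\geq2D_\varphi(p+d/2,p)\geq2\Gamma.
\]
Also, $V(x^{k_1})\leq\Gamma/4$, by \eqref{eq:osc} and $\|d\|_2\leq2r$. The points $p$ and $p+d/2$ are positive. So, by \eqref{eq:tube}, the following statements hold for all $i\geq k_1$ once $k$ is large.
\begin{enumerate}
\item[(a)] If $t_i\leq0$, then $V(x^i)\leq V(p+e^i)\leq\Gamma/4$.
\item[(b)] If $t_i\geq1/2$, then $V(x^i)\geq V(p+d/2+e^i)\geq3\Gamma/2$.
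\item[(c)] If $t_{i+1}>0$, then $V(x^{i+1})\leq V(x^i)+\delta$.
\end{enumerate}
To verify (c), note that $x_n^{i+1}\geq p_n-\|e^{i+1}\|_2>0$ whenever $d_n>0$. Hence $-d$ is a feasible direction at $x^{i+1}$, and optimality in \eqref{eq:BPGM} gives
\[
\langle\nabla F(x^i)+\nabla\varphi(x^{i+1})-\nabla\varphi(x^i),d\rangle\leq0.
\]
By \eqref{eq:gap}, this is (c).

From (a) and (c), induction yields $V(x^k)\leq\Gamma/4+k\delta=5\Gamma/4$. Then (b) forces $t_k<1/2$, and \eqref{eq:gap} gives
\[
J(x^k)-\bar J\geq\delta(1-t_k)>\frac\Gamma{2k}.
\]
This proves the proposition. \qed

\end{document}
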